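# Kernel Multigrid with One Coarse Vector per Coordinate: Uniform Convergence in Sample Size, Dimension and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Multigrid (KMG) trains a $D$-dimensional additive Gaussian process by alternating Back-fitting with a coarse correction. For kernels of smoothness $s$ and noise variance $\sigma^2$, the convergence theorem of Zou and Ding needs $m\gtrsim(Dn/\sigma^2)^{1/(2s)}$ inducing points per coordinate, a coarse solve of cost $O((Dm)^3)$, and a restricted isometry hypothesis. We remove all three requirements on random Latin hypercube designs. Our variant uses one coarse vector per coordinate and solves its coarse problem in $O(D)$ operations. With high probability it converges geometrically at a rate independent of $n$, $D$ and $\sigma\ge0$. This includes noiseless interpolation and the case $D>n$. For half-integer Matérn kernels, all component posterior means are computed to accuracy $\varepsilon$ in $O(Dn\log(n/\varepsilon))$ operations. The same holds for i.i.d. uniform designs when $\sigma^2\ge(\log n)^{2s}n^{1-2s}$. For fixed $D$ and $\sigma>0$, any fixed polynomial accuracy takes $O(1)$ iterations instead of $O(\log n)$. For arbitrary designs we prove a convergence bound for the original KMG without restricted isometry constants, and show that large coarse spaces can be necessary.

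## 1 Introduction

An additive Gaussian process (GP) models a function of $D$ variables as a sum of $D$ independent univariate GPs. For Matérn kernels of half-integer order, a univariate regression on $n$ sorted points costs $O(n)$ operations. A Back-fitting sweep through all coordinates then costs $O(Dn)$, which is the size of the input. The question is whether a bounded number of such sweeps can gain a digit of accuracy.

Zou and Ding (2024) showed that plain Back-fitting cannot, because it moves constants between components too slowly. Their KMG algorithm follows each sweep with a sparse GP regression on $m$ inducing points per coordinate. Their main theorem gives a contraction factor $1-\delta$ under the condition

$$
C^*D\left(\frac{\sqrt n\,h_m^{s}}{\sqrt{\kappa_n^*\kappa_m^*}}+\frac{n\,h_m^{2s}}{\sigma^2}\right)\le1-\delta. \tag{1}
$$

Here $h_m\gtrsim1/m$ is a fill distance, and $\kappa_n^*,\kappa_m^*$ are restricted isometry constants. Their examples are Latin hypercube designs (LHDs) and uniform random designs. Condition (1) forces $m\gtrsim(Dn/\sigma^2)^{1/(2s)}$. For the Matérn-1/2 kernel and $\sigma=1$, the dense coarse solve then costs order $D^{9/2}n^{3/2}$ or more. The condition also fails when the noise is very small or the dimension is very large.

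We prove that on these designs one coarse vector per coordinate is enough. Our main result, Theorem 7, gives a rate with no dependence on $n$, $D$ or $\sigma$, not even through logarithms. The proof is organized around the scale

$$
\gamma_*=D\min\{1,D/n\}^{2s-1}. \tag{2}
$$

When the ridge parameter exceeds a large multiple of $\gamma_*$, the centered univariate smoothers are nearly orthogonal, so only the constants need a coarse correction. On a random LHD, the smallest eigenvalue of the additive kernel matrix is itself of order $\gamma_*$. Hence the problem with ridge $C\gamma_*$ is a uniformly good preconditioner for every smaller noise level. The two regimes meet up to a constant factor.

### 1.1 Literature Review

Buja, Hastie and Tibshirani (1989) analyzed Back-fitting as a Gauss–Seidel method. Their modified algorithm fits the projection parts of all smoothers jointly, and is the origin of treating constants separately. Mammen, Linton and Nielsen (1999) proved geometric convergence of smooth backfitting for fixed $D$. For crossed random effects with a fixed number of factors, Ghosh, Hastie and Owen (2022) and Pandolfi, Papaspiliopoulos and Zanella (2024) obtained bounded iteration counts on random designs. The latter paper relates these counts to spectra of random graphs. Zou, Chen and Ding (2023) gave sparse formulas for Back-fitting with additive Matérn kernels.

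Low-rank preconditioners are an alternative (Wenger et al., 2022; Frangella, Tropp and Udell, 2023), and Wagner et al. (2025) develop preconditioned solvers for additive kernels. The standard Nyström guarantee uses a rank of the order of the effective dimension, which tends to $n$ as $\sigma\to0$. We know of no earlier bound for additive GPs that gives $O(Dn)$ work per digit uniformly in $D$ and $\sigma$.

Several of our ingredients are borrowed. Section 3 uses classical two-level arguments (Xu and Zikatanov, 2002; Falgout, Vassilevski and Zikatanov, 2005). Smoothing a constant to obtain a coarse vector comes from smoothed aggregation (Vaněk, Mandel and Brezina, 1996). Our outer loop is an inexact method of multipliers (Hestenes, 1969).

General matrix concentration for permutations (Mackey et al., 2014) loses factors of $\log n$. To avoid them we adapt the light and heavy pairs argument of Friedman, Kahn and Szemerédi (1989). We combine it with covers built from perceptron updates, an idea used by Zhang (2002).

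Section 2 fixes the setting, and Section 3 treats arbitrary designs. Section 4 presents the algorithm and the main theorem. Section 5 discusses their scope. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Additive GPs

Let $n,D\ge2$. The design has columns $X_d=(x_{1,d},\dots,x_{n,d})\in[0,1]^n$, each with distinct entries. The response is $Y\in\mathbb R^n$, and the noise variance is $\sigma^2\ge0$. We keep the kernel class of Zou and Ding.

**Assumption 1.** Each kernel $k_d$ is stationary, and its Fourier transform lies between $C_1(1+\xi^2)^{-s}$ and $C_2(1+\xi^2)^{-s}$, where $s>1/2$ and $C_1,C_2>0$.

Put
$$
K_d=k_d(X_d,X_d),\quad K=\operatorname{diag}(K_1,\dots,K_D),\quad \Sigma=\sum_dK_d,\quad S=[I_n;\dots;I_n].
$$
The component posterior means at the data form the vector $u^*\in\mathbb R^{Dn}$ with blocks
$$
u_d^*=K_d(\Sigma+\sigma^2I)^{-1}Y .
$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_Q^2=x^TQx$. For a ridge $\gamma>0$, define
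$$
A=\gamma K^{-1}+SS^T,\qquad \|e\|_A^2=\gamma\sum_d\|e_d\|_{K_d^{-1}}^2+\Big\|\sum_de_d\Big\|^2 .
$$
Direct multiplication shows that
$$
(A^{-1}Sz)_d=K_d(\Sigma+\gamma I)^{-1}z. \tag{3}
$$
In particular, $u^*=A^{-1}SY$ when $\gamma=\sigma^2$. Finally, let $J=\mathbf 1\mathbf 1^T/n$ and $H=I-J$.

### 2.2 Random Designs

**Assumption 2.** One of the following holds.

- **(L)** The columns $X_d$ are independent uniform permutations of $(1/n,\dots,1)$. Set $\gamma_\circ=0$.
- **(I)** All $x_{i,d}$ are independent, and $x_{i,d}$ has a density $p_d$ on $[0,1]$ with $1/\Gamma_0\le p_d\le\Gamma_0$. Set $\gamma_\circ=(\log n)^{2s}n^{1-2s}$.

In both cases $X_d=P_dX_d^\circ$, where $X_d^\circ$ is sorted. The $P_d$ are independent uniform permutation matrices, independent of the sorted columns.

Throughout, $c$ and $C$ denote positive constants depending only on $s,C_1,C_2,\Gamma_0$.

### 2.3 Back-fitting and Kernel Multigrid

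The univariate smoothers are
$$
R_d=(\gamma K_d^{-1}+I)^{-1},\qquad R=\operatorname{diag}(R_1,\dots,R_D).
$$
For half-integer Matérn kernels, applying $R_d$ takes $O(n)$ operations after sorting (Hartikainen and Särkkä, 2010; Chen, Ding and Tuo, 2022).

Let $L$ be the strictly lower block triangular matrix whose blocks below the diagonal all equal $I_n$. Put $M=R^{-1}+L$, so that $A=M+L^T$. A Back-fitting sweep for $Au=v$ maps $u$ to $M^{-1}(v-L^Tu)$. Its error operator is $\mathcal S=I-M^{-1}A$. Each block update minimizes the $A$-norm of the error over that block, so $\|\mathcal S\|_A\le1$.

For a subspace $V\subset\mathbb R^{Dn}$, let $Q_V$ be the $A$-orthogonal projection onto $V$. A sweep followed by an exact coarse correction has contraction factor
$$
\varrho(V)=\|(I-Q_V)\mathcal S\|_A .
$$
The original KMG takes $\gamma=\sigma^2$ and $V=\bigoplus_d\operatorname{range}k_d(X_d,U_d)$, for inducing sets $U_d\subset X_d$.

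## 3 Convergence Bounds on Arbitrary Designs

We first determine what a coarse space can achieve without randomness.

**Theorem 1.** Let Assumption 1 hold, and let $\gamma=\sigma^2>0$.

1. For every design and every integer $1\le m\le n$, there are inducing sets with $|U_d|\le2\lceil s\rceil m$ for which the original KMG satisfies
$$
1-\varrho(V)^2\ge\left(1+\frac{CD^2n}{\sigma^2m^{2s}}\right)^{-1}.
$$
2. For every design and every subspace with $\dim V<D-1$, we have $1-\varrho(V)^2\le C\sigma^2/n$.
3. Suppose $X_1=\dots=X_D=(1/n,\dots,1)$, and let $1\le m\le n/2$ be an integer. Every subspace with $\dim V<(D-1)m$ has $1-\varrho(V)^2\le C\sigma^2m^{2s}/n$.

For fixed $D$ and $\sigma$, a uniform contraction factor therefore needs order $n^{1/(2s)}$ coarse vectors in the worst case, and that many suffice. Any smaller coarse space must exploit the design. By part 2, the dimension $D$ achieved in Section 4 is within one of the minimum.

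**Remark.** Part 1 involves no restricted isometry constant. The appendix of Zou and Ding defines $\kappa^*$ as the infimum of the smallest Gram eigenvalue of normalized functions, one from each univariate reproducing kernel Hilbert space (RKHS). Each of these spaces contains a function equal to one on $[0,1]$. With that definition $\kappa^*=0$ for $D\ge2$, so we do not use their convergence theorem.

## 4 Kernel Multigrid with One Coarse Vector per Coordinate

### 4.1 Smoothed Constants

Our coarse vectors are the univariate fits to a constant response. Define
$$
\phi_d=R_d\mathbf 1,\qquad \mu_d=\mathbf 1^T\phi_d/n\in(0,1),\qquad \Phi=\operatorname{diag}(\phi_1,\dots,\phi_D)\in\mathbb R^{Dn\times D}.
$$
Forming the Galerkin matrix $\Phi^TA\Phi$ directly would cost order $D^2n$. We replace it by
$$
B=n\big[\operatorname{diag}(\mu_d(1-\mu_d))+\mu\mu^T\big].
$$
The Sherman–Morrison formula solves a system with $B$ in $O(D)$ operations.

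**Algorithm 1 (one cycle for $Au=v$, starting from $u$).**

1. For $d=1,\dots,D$, set $u_d'=R_d\big(v_d-\sum_{j<d}u_j'-\sum_{j>d}u_j\big)$.
2. Set $r_d=\sum_{j>d}(u_j-u_j')$, so that $r=v-Au'$.
3. Return $u''=u'+\Phi B^{-1}\Phi^Tr$.

With running sums, a cycle costs one application of each $R_d$ and $O(Dn)$ further operations.

Let $N_d=\gamma K_d^{-1}+H$ and $N=\operatorname{diag}(N_d)$. Let $E$ be obtained from $L$ by replacing each identity block by $H$. The *centered coupling* is
$$
\zeta=\|N^{-1/2}EN^{-1/2}\|.
$$

**Lemma 2 (Contraction Property).** If $\zeta\le1/4$, then for all $u$ and $v$,
$$
\|u''-A^{-1}v\|_A\le5\zeta\,\|u-A^{-1}v\|_A .
$$

### 4.2 Decoupling by Random Permutations

Our probabilistic tool is the following estimate, whose threshold does not depend on $n$.

**Lemma 3.** Let $F,F'$ be fixed real matrices with $n$ rows and spectral norm at most one. Suppose that all their rows have norm at most $\epsilon\in(0,1]$. For a uniform permutation matrix $P$ and every $r\ge1$,
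$$
\mathbb P\big(\|F^T(P-J)F'\|>C_*r\,\epsilon\log(e/\epsilon)\big)\le n^{-r},
$$
where $C_*$ is an absolute constant.

Applying it along a binary tree of coordinates controls $\zeta$.

**Theorem 4.** Let Assumptions 1 and 2 hold. There is a constant $C_0$ with the following property. Fix $\gamma\ge C_0\max\{\gamma_*,\gamma_\circ\}$, and put $\omega=(\gamma_*/\gamma)^{1/(4s)}$. With probability at least $1-Cn^{-2}$,
$$
\zeta\le C\omega\log(e/\omega)\le1/10 .
$$

### 4.3 Small Noise and Interpolation

If $\sigma^2$ is below the threshold of Theorem 4, we run the cycles with a larger ridge $\gamma$. We compensate by updating a working response $z$, so the limit is still the exact posterior mean for noise $\sigma^2$.

**Algorithm 2 (parameters $\gamma\ge\sigma^2$ and $p\in\mathbb N$).** Start from $u^{(0)}=0$ and $z^{(0)}=Y$. For $t=0,1,\dots$:

1. Obtain $u^{(t+1)}$ from $u^{(t)}$ by $p$ cycles of Algorithm 1 with $v=Sz^{(t)}$.
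2. Set $z^{(t+1)}=Y+(1-\sigma^2/\gamma)\big(z^{(t)}-S^Tu^{(t+1)}\big)$.

**Lemma 5.** Suppose that
$$
\zeta\le\frac1{10},\qquad 0<\delta\le\frac{\lambda_{\min}(\Sigma)+\sigma^2}{\lambda_{\min}(\Sigma)+\gamma},\qquad 2^{-p}\le\frac\delta8 .
$$
Then $\|u^{(t)}-u^*\|_A\le2\delta^{-2}(1-\delta/2)^t\|Y\|$ for all $Y$ and $t$.

To keep $\delta$ bounded below, we need the order of the smallest eigenvalue.

**Theorem 6.** Under Assumptions 1 and 2, with probability at least $1-Cn^{-2}$,
$$
\lambda_{\min}(\Sigma)+\gamma_\circ\ge c\gamma_* .
$$
Every LHD satisfies $\lambda_{\min}(\Sigma)\le C\gamma_*$. Thus $\lambda_{\min}(\Sigma)\asymp\gamma_*$ with high probability in case (L).

Adding the smallest eigenvalues of the $K_d$ gives only $cDn^{1-2s}$. For $D\le n$, Theorem 6 gains a further factor $D^{2s-1}$. This gain makes the convergence rate independent of the dimension.

### 4.4 Convergence Analysis

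**Theorem 7 (Main theorem).** Let Assumptions 1 and 2 hold. There are $C_0,C$, $p\in\mathbb N$ and $\delta\in(0,1)$, depending only on $s,C_1,C_2,\Gamma_0$, such that the following holds for all $n,D\ge2$ and all $\sigma^2\ge\gamma_\circ$. Run Algorithm 2 with this $p$ and
$$
\gamma=\max\{\sigma^2,\ C_0\gamma_*,\ C_0\gamma_\circ\}.
$$
With probability at least $1-Cn^{-2}$ over the design:

1. For every $Y\in\mathbb R^n$ and every $t\ge0$,
$$
\|u^{(t)}-u^*\|_A\le C(1-\delta/2)^t\|Y\| .
$$
2. If $\gamma=\sigma^2$, then $z^{(t)}=Y$ for all $t$, and each cycle multiplies the $A$-norm of the error by at most
$$
\min\{1/2,\ C\omega\log(e/\omega)\},\qquad \omega=(\gamma_*/\sigma^2)^{1/(4s)}.
$$
This contraction holds for every starting point and every right-hand side.

For random LHDs $\gamma_\circ=0$, so the theorem places no restriction on $n$, $D$ or $\sigma$.

**Corollary 8.** On the event of Theorem 7, the following hold for $0<\varepsilon\le1/2$.

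1. After $O(\log(1/\varepsilon))$ cycles, the fitted values have Euclidean error at most $\varepsilon\|Y\|$.
2. After $O(\log(n/\varepsilon))$ cycles, $\|u^{(t)}-u^*\|\le\varepsilon\|Y\|$. For half-integer Matérn kernels this takes $O(Dn\log(n/\varepsilon))$ operations, including setup, and $O(Dn)$ memory.
3. Fix $\sigma,a,\eta>0$, and suppose $D\le n^{1-1/(2s)-\eta}$. Then a number of cycles bounded independently of $n$ and $D$ gives $\|u^{(t)}-u^*\|\le n^{-a}\|Y\|$.

**Remark.** Posterior variances reduce to the same computation. The variance of component $d$ at $x$ equals $k_d(x,x)$ minus that component's posterior mean at $x$ for the response $Y=k_d(X_d,x)$.

## 5 Conclusions and Discussion

On a random LHD, a bounded number of Back-fitting sweeps and $O(Dn)$ additional operations gain one digit of the additive GP posterior mean. This holds in every dimension and at every noise level. Theorem 1 shows that a coarse space of this size cannot give a uniform contraction factor on all designs.

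The main theorem does not cover dependent coordinates, or i.i.d. designs with $\sigma^2<\gamma_\circ$. For these, Theorem 1 still applies whenever $\sigma>0$. Operation counts assume exact arithmetic. The constants have not been optimized, and we report no numerical experiments.

## Appendix A. Proof of the Bounds on Arbitrary Designs

### A.1 Useful Facts

Put $q=\lceil s\rceil$. We use three standard facts.

**(F1)** The RKHS $\mathcal H_d$ of $k_d$ is the Sobolev space $W^s(\mathbb R)$, with uniformly equivalent norms (Wendland, 2004, Corollary 10.13). Moreover $k_d(x,x)\le C$, $\|f\|_\infty\le C\|f\|_{\mathcal H_d}$, and
$$
\|u\|_{K_d^{-1}}=\min\{\|f\|_{\mathcal H_d}:f(X_d)=u\}.
$$
A smooth cutoff equal to one on $[0,1]$ shows that $\|\mathbf 1\|_{K_d^{-1}}\le C$.

**(F2)** For every bounded interval $I$ and $f\in W^s$, some polynomial $g$ of degree less than $q$ satisfies
$$
\sup_I|f-g|\le C|I|^{s-1/2}|f|_{s,I}.
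$$
Here $|f|_{s,I}$ is the Sobolev–Slobodeckij seminorm. This follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling. For disjoint intervals, $\sum_I|f|_{s,I}^2\le C\|f\|_{W^s}^2$.

**(F3)** Fix a smooth $\psi$ with $0\le\psi\le1$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. If $\ell\le1$ and the points $y_j$ are at least $\ell$ apart, then
$$
\Big\|\sum_ja_j\psi\big((\cdot-y_j)/\ell\big)\Big\|_{W^s}^2\le C\ell^{1-2s}\sum_ja_j^2 .
$$
For orders $0$ and $q$ this follows from disjointness of the supports. The interpolation inequality then gives order $s$.

### A.2 Proof of Theorem 1

We may assume $V\ne\mathbb R^{Dn}$. The $A$-adjoint of $\mathcal S$ is $I-M^{-T}A$, and $M+M^T-A=R^{-1}$. Hence $x=M^{-T}Ae$ satisfies $\|e\|_A^2-\|e-x\|_A^2=\|x\|_{R^{-1}}^2$. Taking adjoints in the definition of $\varrho(V)$ gives
$$
1-\varrho(V)^2=\min_{0\ne e\perp_AV}\frac{\|M^{-T}Ae\|_{R^{-1}}^2}{\|e\|_A^2}. \tag{4}
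$$

*Part 1.* Cut $[0,1]$ at the multiples of $1/m$ and after every $\lceil n/m\rceil$-th ordered point of $X_d$. This gives at most $2m$ cells. Each has length at most $1/m$ and holds at most $2n/m$ points.

If a cell has at most $q$ points, put them all in $U_d$. Otherwise choose $q$ of them that maximize the absolute Vandermonde determinant. Their Lagrange polynomials are then bounded by one in modulus at every data point of the cell. By (F2), a function $f$ vanishing on $U_d$ is bounded by $Cm^{1/2-s}|f|_{s,I}$ at the data points of a cell $I$. Summing over cells gives
$$
\|f(X_d)\|^2\le\tau\|f\|_{\mathcal H_d}^2,\qquad \tau=Cnm^{-2s}.
$$

Let $e\perp_AV$. From the minimum-norm interpolant of $e_d$, subtract its $\mathcal H_d$-orthogonal projection onto the span of $k_d(\cdot,U_d)$. The difference vanishes on $U_d$. Let $w_d$ be its vector of values on $X_d$. Then
$$
e-w\in V,\qquad \|w\|_{K^{-1}}\le\|e\|_{K^{-1}},\qquad \|w\|^2\le\tau\|e\|_{K^{-1}}^2.
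$$
With $x=M^{-T}Ae$ and $\|I+L\|\le D$, the Cauchy–Schwarz inequality gives
$$
\|e\|_A^2=w^TAe=\gamma x^TK^{-1}w+x^T(I+L)w\le\|x\|_{R^{-1}}(1+D^2\tau/\gamma)^{1/2}\|e\|_A .
$$
Part 1 follows from (4).

*Parts 2 and 3.* Suppose $\|w\|_A^2\le\theta\|w\|_{R^{-1}}^2$ on a subspace of dimension greater than $\dim V$. By the min–max principle, more than $\dim V$ eigenvalues of the pencil $(A,R^{-1})$ are at most $\theta$. Their eigenvectors span a space containing some $e\neq0$ with $e\perp_AV$. This vector satisfies $\|Ae\|_R^2\le\theta\|e\|_A^2$. For $x=M^{-T}Ae$,
$$
\|x\|_{R^{-1}}^2\le x^T(M+M^T)x=2x^TAe\le2\|x\|_{R^{-1}}\|Ae\|_R .
$$
Thus (4) gives $1-\varrho(V)^2\le4\theta$.

Note that $R^{-1}\succeq I$. For part 2, take $w_d=a_d\mathbf 1$ with $\sum_da_d=0$. This subspace has dimension $D-1$, and (F1) gives $\theta=C\sigma^2/n$.

For part 3, take $w_d=f_d(X_d)$, where $\sum_df_d=0$ and $f_d(x)=\sum_{j=1}^ma_{dj}\psi(mx-j+1/2)$. Each bump equals one on at least $n/(4m)$ data points. The subspace therefore has dimension $(D-1)m$, and (F3) gives $\theta=C\sigma^2m^{2s}/n$. ∎

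## Appendix B. Estimates for Random Permutations

### B.1 Proof of Lemma 3

Since $\|P-J\|\le1$, we may assume $\epsilon\le1/2$. All constants in this proof are absolute. Put
$$
\Lambda=\log(e/\epsilon),\qquad t_k=2^k/\sqrt n,\qquad k_+=\max(k,0).
$$
Let $k_0$ be the largest integer with $2^{k_0}\le\epsilon$, and let $k_1$ be the smallest integer with $t_{k_1}\ge\epsilon$. Then $k_0<k_1$ and $|k_0|\le C\Lambda$. Sums over levels run over $k_0\le k<k_1$.

**Step 1: encoding.** Let $f_i^T$ be the rows of $F$. Fix a unit vector $x$ and put $u=Fx$, so that $\|u\|\le1$ and $\|u\|_\infty\le t_{k_1}$.

Start with $w=0$ and process the levels $k=k_1-1,\dots,k_0$ in turn. At level $k$, while some $i$ has $|f_i^T(x-w)|>t_k$, take the first such $i$ and update
$$
w\leftarrow w+\operatorname{sign}\big(f_i^T(x-w)\big)\,t_k\epsilon^{-2}f_i .
$$
Each update decreases $\|x-w\|^2$ by at least $t_k^2/\epsilon^2$. If $m_k$ is the number of updates at level $k$, then
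$$
\sum_km_kt_k^2\le\epsilon^2. \tag{5}
$$

Let $z_k\in\mathbb N_0^{2n}$ count the uses of each signed row at level $k$. The *code* $c_k=(z_k,\dots,z_{k_1-1})$ determines the vector $w$ at the end of that level. Let $u^{(k)}$ be $Fw$ at that moment, transformed entrywise by $a\mapsto\operatorname{sign}(a)(|a|-2t_k)_+$. Put $u^{(k_1)}=0$. Since $\|u-Fw\|_\infty\le t_k$, for $k_0\le k\le k_1$ we have
$$
|u_i^{(k)}-u_i|\le3t_k,\qquad |u_i^{(k)}|\le(|u_i|-t_k)_+ . \tag{6}
$$
For a unit vector $y$ and $v=F'y$, define $c_k'$ and $v^{(k)}$ in the same way.

**Step 2: truncation.** Let
$$
W^k=u^{(k)}v^{(k)T}-u^{(k+1)}v^{(k+1)T}.
$$
By (6), successive approximations differ entrywise by at most $9t_k$, and
$$
|W_{ij}^k|\le9t_k(|u_i|+|v_j|)\,1\{|u_i|>t_k,\ |v_j|>t_k\}.
$$
We have $t_k^2\#\{i:|u_i|>t_k\}\le\min(1,4^k)$, and likewise for $v$. Therefore
$$
\|W^k\|_{\rm F}^2\le324\min(1,4^k). \tag{7}
$$

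Obtain $\widetilde W^k$ by setting to zero the entries of $W^k$ with modulus above $b_k=18t_k^2/\epsilon$. This matrix depends only on $(c_k,c_k')$. Entry $(i,j)$ can be removed only if $t_k<\epsilon(|u_i|+|v_j|)/2$. Summing a geometric series gives
$$
\sum_k|W_{ij}^k-\widetilde W_{ij}^k|\le9\epsilon(|u_i|+|v_j|)^2\le18\epsilon(u_i^2+v_j^2).
$$
Both $P$ and $J$ are doubly stochastic. The removed entries thus contribute at most $72\epsilon$ to the Frobenius inner product with $P-J$.

Also $\sum_kW^k=u^{(k_0)}v^{(k_0)T}$. By (6), replacing $u,v$ by $u^{(k_0)},v^{(k_0)}$ changes $u^T(P-J)v$ by at most $6\epsilon$. So for every permutation,
$$
u^T(P-J)v\le78\epsilon+\sum_k\langle P-J,\widetilde W^k\rangle. \tag{8}
$$

**Step 3: a fixed matrix.** Carlen, Lieb and Loss (2006, Theorem 1.1) proved that, for a uniform permutation $\pi$ and nonnegative functions $g_i$,
$$
\mathbb E\prod_{i=1}^ng_i(\pi(i))\le\prod_{i=1}^n\Big(\frac1n\sum_jg_i(j)^2\Big)^{1/2}.
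$$
Let $|W_{ij}|\le b$ and $\theta>0$. Take $g_i(j)=\exp(\theta(W_{ij}-\overline W_i))$, where $\overline W_i$ is the mean of row $i$. The inequality $e^a\le1+a+a^2e^{|a|}/2$ gives
$$
\log\mathbb E\,e^{\theta\langle P-J,W\rangle}\le\theta^2e^{4\theta b}\|W\|_{\rm F}^2/n. \tag{9}
$$

**Step 4: a union bound over codes.** Put $p_k=\epsilon^28^{-k_+}\le1/4$, and define
$$
\ell_k(z)=\|z\|_1\log(1/p_k)+4np_k,\qquad \mathcal L(c_k)=\sum_{j\ge k}\ell_j(z_j).
$$
Since $\sum_{z\in\mathbb N_0^{2n}}e^{-\ell_k(z)}=(1-p_k)^{-2n}e^{-4np_k}\le1$, we have $\sum_{c_k}e^{-\mathcal L(c_k)}\le1$. Set
$$
\theta_k=\frac{\epsilon(1+k_+)}{144\,t_k^2},\qquad a_k=r\log n+k_1-k .
$$
Then $4\theta_kb_k=(1+k_+)/2$, $\theta_{k-1}\ge2\theta_k$, and $\sum_ke^{-a_k}\le n^{-r}$.

Apply (7), (9) and Markov's inequality. Outside an event of probability at most $n^{-r}$, every level and every pair of codes that arises satisfy
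$$
\langle P-J,\widetilde W^k\rangle\le\frac{\mathcal L(c_k)+\mathcal L(c_k')}{\theta_k}+\frac{a_k}{\theta_k}+3\epsilon(1+k_+)e^{(1+k_+)/2}4^{-k_+}. \tag{10}
$$

We sum the three terms over $k$. For the first, use $\log(1/p_j)\le3\Lambda(1+j_+)$ and (5):
$$
\sum_k\frac{\mathcal L(c_k)}{\theta_k}\le2\sum_j\frac{\ell_j(z_j)}{\theta_j}\le\frac{288}{\epsilon}\sum_j\big(3\Lambda m_jt_j^2+4\cdot4^jp_j\big)\le C\epsilon\Lambda .
$$
The same bound holds for $c_k'$.

For the second, $\epsilon\le t_{k_1}<2\epsilon$ implies $\frac12\log n\le\Lambda(1+(k_1)_+)$. Hence
$$
\sum_k\frac{a_k}{\theta_k}\le\frac{r\log n+2}{\theta_{k_1}}\le\frac{576\,\epsilon(r\log n+2)}{1+(k_1)_+}\le Cr\epsilon\Lambda .
$$

The third term sums to at most $C\epsilon(1+|k_0|)\le C\epsilon\Lambda$. Substituting (10) into (8) and taking the supremum over $x,y$ proves the lemma. ∎

### B.2 Sums of Independently Permuted Matrices

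In this subsection $P_1,\dots,P_D$ are independent uniform permutation matrices, and all constants are absolute.

**Lemma 9.** Let $Z_1,\dots,Z_D$ be fixed matrices with $n$ rows, $\mathbf 1^TZ_d=0$ and $\|Z_d\|\le1$. Suppose all rows have squared norm at most $\eta^2/D$, where $\eta>0$ is below a small absolute constant. Let $T$ be strictly lower block triangular, with blocks $(P_dZ_d)^TP_{d'}Z_{d'}$ for $d>d'$. Then $\|T\|\le C\eta\log(e/\eta)$ with probability at least $1-2n^{-2}$.

*Proof.* Append zero matrices until their number is a power of two smaller than $2D$. For a dyadic index interval $I$, let $Z_I=[P_dZ_d]_{d\in I}$, and let $T_I$ be the corresponding principal block of $T$. If $I$ has halves $I_0,I_1$, then
$$
\|T_I\|\le\max(\|T_{I_0}\|,\|T_{I_1}\|)+\|Z_{I_1}^TZ_{I_0}\|,\qquad \|Z_I\|^2\le1+2\|T_I\|. \tag{11}
$$

Give the full interval depth $0$. If $I$ has depth $j$, the rows of $Z_{I_0}$ and $Z_{I_1}$ have norm at most $\epsilon_j=2^{-j/2}\eta$. Call $I$ *bad* if $\|Z_{I_0}\|,\|Z_{I_1}\|\le2$ but
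$$
\|Z_{I_1}^TZ_{I_0}\|>\zeta_j:=4C_*(2+2j)\epsilon_j\log(e/\epsilon_j).
$$

For a further independent uniform permutation $P$, the pairs $(Z_{I_1},PZ_{I_0})$ and $(Z_{I_1},Z_{I_0})$ have the same law. Condition on the latter pair and apply Lemma 3 to $Z_{I_1}/2$ and $Z_{I_0}/2$. Since $JZ_{I_0}=0$, the interval $I$ is bad with probability at most $n^{-2-2j}$. The probability that some interval is bad is at most $\sum_j2^jn^{-2-2j}\le2n^{-2}$.

For small $\eta$ we have $\sum_j\zeta_j\le C\eta\log(e/\eta)\le1$. Suppose that no interval is bad. Induction from the leaves, using (11), gives $\|T_I\|\le\sum_{i\ge j}\zeta_i$ and $\|Z_I\|\le\sqrt3$ at every depth $j$. ∎

**Lemma 10.** There are absolute constants $c_0,\Theta_0,n_0>0$ with the following property. Let $n\ge n_0$, and let $0\preceq G_d\preceq H$ be fixed matrices whose diagonal entries are all at least $\theta$. If $D\theta\ge\Theta_0$, then with probability at least $1-3n^{-2}$,
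$$
\sum_{d=1}^DP_dG_dP_d^T\succeq c_0D\theta H .
$$

*Proof.* Choose an absolute $\epsilon\le1/2$ with $4C_*\epsilon\log(e/(2\epsilon))\le1/2$, and put $\Theta_0=72/\epsilon^2$. Split the sum into two independent parts $G$ and $G'$, each with at least $D/3$ terms. We show that their low eigenspaces are spread over the coordinates, and then apply Lemma 3.

*One column.* Fix $i$, let $\mathbf e_i$ be the $i$th basis vector, and condition on all the vectors $P_d^T\mathbf e_i$. For each term of $G$, write
$$
P_dG_dP_d^T\mathbf e_i=\theta_dg+v_d,\qquad g=\frac n{n-1}H\mathbf e_i,\qquad \theta_d=(P_dG_dP_d^T)_{ii}.
$$
The numbers $\theta_d$ are now fixed. The vector $v_d$ has $i$th entry zero and sum zero, and its other entries are uniformly permuted. In particular $v_d\perp g$. Since $G_d^2\preceq G_d$, the independent vectors $v_d$ satisfy
$$
\|v_d\|^2\le\theta_d\le1,\qquad \mathbb Ev_d=0,\qquad \mathbb Ev_dv_d^T\preceq\frac{\theta_d}{n-2}I .
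$$

Let $\Theta=\sum_d\theta_d=G_{ii}\ge D\theta/3$, and let $V_d$ be the partial sums of the $v_d$. The variables
$$
\xi_d=\frac{V_{d-1}^Tv_d}{\epsilon\Theta}\,1\{\|V_{d-1}\|\le\epsilon\Theta\}
$$
are martingale differences bounded by one. Their conditional variances sum to at most $\nu=\Theta/(n-2)$. If $d$ is the first index with $\|V_d\|>\epsilon\Theta$, expanding $\|V_d\|^2$ shows that
$$
\sum_{j\le d}\xi_j\ge\frac{\epsilon^2\Theta^2-\Theta}{2\epsilon\Theta}\ge a:=\frac{\epsilon\Theta}4 .
$$
By Freedman (1975, Theorem 1.6), such a martingale reaches level $a$ with probability at most
$$
e^a\Big(\frac{\nu}{a+\nu}\Big)^{a+\nu}\le\Big(\frac{e\nu}a\Big)^a=\Big(\frac{4e}{\epsilon(n-2)}\Big)^a .
$$
Since $a\ge6$, this is at most $n^{-3}$ for $n\ge n_0$. Thus, with probability at least $1-n^{-2}$,
$$
\|G\mathbf e_i-G_{ii}\tfrac n{n-1}H\mathbf e_i\|\le\epsilon G_{ii}\quad\text{for all }i. \tag{12}
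$$

*Low eigenspaces.* Put $\kappa=\epsilon D\theta/3$. Let $\Pi$ project onto the span of the eigenvectors of $G$ in $\mathbf 1^\perp$ with eigenvalue at most $\kappa$. For a unit vector $x$ in its range, (12) gives
$$
G_{ii}|x_i|\le\|Gx\|+\epsilon G_{ii}\le2\epsilon G_{ii}.
$$
So all rows of $\Pi$ have norm at most $2\epsilon$. Define $\Pi'$ from $G'$ in the same way.

The projections are independent. The law of $\Pi'$ and its row bound are both invariant under conjugation by a permutation $P$. Moreover $\|\Pi P\Pi'P^T\|=\|\Pi(P-J)\Pi'\|$. Lemma 3 with $r=2$ therefore gives $\|\Pi\Pi'\|\le1/2$, with total failure probability at most $3n^{-2}$. On this event $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|\le3/2$, and
$$
G+G'\succeq\kappa(2H-\Pi-\Pi')\succeq\kappa H/2 .\qquad∎
$$

## Appendix C. Convergence Rate on Random Designs

### C.1 Leverage of the Centered Smoothers

Define
$$
G_d=HN_d^{-1}H=HK_dH(HK_dH+\gamma I)^{-1}.
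$$
Then $0\preceq G_d\preceq H$ and $\gamma G_d\preceq HK_dH$. Let $\bar f$ denote the mean of $f(X_d)$. By (F1),
$$
(G_d)_{ii}=\sup_{0\ne f\in\mathcal H_d}\frac{(f(x_{i,d})-\bar f)^2}{\|Hf(X_d)\|^2+\gamma\|f\|_{\mathcal H_d}^2}\le\frac C\gamma. \tag{13}
$$

Call $X_d$ *regular* if every closed subinterval of $[0,1]$ of length $\ell\ge b/n$ contains between $n\ell/\Gamma$ and $\Gamma n\ell$ of its points. In case (L), every column is regular with $b=1$ and $\Gamma=2$.

In case (I), take $\Gamma=4\Gamma_0$ and $b=C\log n$. Theorems 4 and 6 allow failure probability $Cn^{-2}$, so in their probabilistic claims we may assume that $n$ exceeds any fixed constant. Divide $[0,1]$ into $\lceil4n/b\rceil$ equal cells. By the Chernoff bound, all cell counts of $X_d$ are within a factor two of their means with probability at least $1-n^{-3}$. An interval of length $\ell\ge b/n$ contains cells of total length at least $\ell/2$, and is covered by cells of total length at most $2\ell$. So $X_d$ is regular on that event.

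A union bound and Markov's inequality now give the following in both cases, with probability at least $1-Cn^{-2}$:

**(R)** At least half of the columns are regular, and all of them are regular if $D\le n$.

This event depends only on the sorted columns.

**Lemma 11.** Let $X_d$ be regular, and write $\gamma=n\ell^{2s}$.

1. If $\ell\ge2qb/n$, then $(G_d)_{ii}\le C/(n\ell)$ for all $i$.
2. If $b/n\le\ell\le1/(2\Gamma)$, then $(G_d)_{ii}\ge c/(n\ell)$ for all $i$.

*Proof.* For $\ell>1$, part 1 follows from (13). Otherwise choose an interval in $[0,1]$ of length $\ell$ containing $x_{i,d}$. Divide it into $2q$ equal pieces and keep every second piece. By regularity, we can form at least $n\ell/(2q\Gamma)$ disjoint tuples $(y_1,\dots,y_q)$ of data points, with one point from each retained piece.

The nodes of a tuple are at least $\ell/(2q)$ apart, so its Lagrange polynomials are bounded by $(2q)^{q-1}$ on the interval. Since interpolation reproduces polynomials of degree less than $q$, (F2) gives
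$$
(f(x_{i,d})-\bar f)^2\le C\sum_{j=1}^q(f(y_j)-\bar f)^2+C\ell^{2s-1}\|f\|_{\mathcal H_d}^2 .
$$
Averaging over the tuples and using (13) proves part 1.

For part 2, take $f=\psi((\cdot-x_{i,d})/\ell)$. Its support contains at most $\Gamma n\ell$ data points. Hence $\bar f\le1/2$ and $\|Hf(X_d)\|^2\le\Gamma n\ell$. By (F3), $\gamma\|f\|_{\mathcal H_d}^2\le Cn\ell$. The quotient in (13) is therefore at least $c/(n\ell)$. ∎

### C.2 Proof of Theorem 4

Condition on sorted columns satisfying (R). We first show that, for $C_0$ large,
$$
D\max_{d,i}(G_d)_{ii}\le C\omega^2, \tag{14}
$$
with $C$ independent of $C_0$.

If $D>n$, then $\gamma_*=D$, and (13) bounds the left side by $C\omega^{4s}\le C\omega^2$. Suppose $D\le n$. Since $\gamma_*\ge n^{1-2s}$, the hypothesis on $\gamma$ ensures that $\ell=(\gamma/n)^{1/(2s)}\ge2qb/n$. Lemma 11 then gives the bound $CD/(n\ell)=C\omega^2$.

Let $N_d^\circ=P_d^TN_dP_d$, which is fixed by the conditioning, and put $Z_d=H(N_d^\circ)^{-1/2}$. Then $\mathbf 1^TZ_d=0$ and $Z_dZ_d^T=P_d^TG_dP_d$. By (14), these matrices satisfy the hypotheses of Lemma 9 with $\eta=C\omega$. Moreover,
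$$
N_d^{-1/2}HN_{d'}^{-1/2}=P_d\big[(P_dZ_d)^TP_{d'}Z_{d'}\big]P_{d'}^T .
$$
Hence $\zeta=\|T\|$, and Lemma 9 gives the first inequality. The second holds for large $C_0$, because $\omega\le C_0^{-1/(4s)}$. ∎

### C.3 Proof of Theorem 6

*Lower bound.* Condition on sorted columns satisfying (R). Put $\ell=c_1\min(1,D/n)$, where $c_1\le1/(2\Gamma)$ is a small constant.

First suppose $\ell\ge b/n$. Form the matrices $G_d$ with ridge $n\ell^{2s}$. By Lemma 11, at least $D/2$ of them have all diagonal entries at least $c/(n\ell)$. Since $D/(n\ell)\ge1/c_1$, Lemma 10 applies to these columns when $c_1$ is small. With probability at least $1-3n^{-2}$,
$$
H\Sigma H\succeq n\ell^{2s}\sum_dG_d\succeq cD\ell^{2s-1}H\succeq c\gamma_*H .
$$

It remains to include the constant direction. By (F1), $|\mathbf 1^Tx|\le C\|x\|_{K_d}$ and $\|\mathbf 1\|_{K_d}\le Cn$. The triangle inequality then gives $\|Hx\|_{K_d}\le C\|x\|_{K_d}$. Squaring and summing over $d$ yields
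$$
x^T\Sigma x\ge c\big(x^TH\Sigma Hx+Dn\|Jx\|^2\big)\ge c\gamma_*\|x\|^2 .
$$

Now suppose $\ell<b/n$. In case (I), for large $n$ this forces $D<b/c_1$, and so $\gamma_*\le C\gamma_\circ$. In case (L) it gives $\gamma_*\le CDn^{1-2s}$. Applying (F1) and (F3) with width $1/n$ shows that $K_d\succeq cn^{1-2s}I$. So again $\lambda_{\min}(\Sigma)\ge c\gamma_*$.

*Upper bound.* For any LHD, (14) holds deterministically. Take $\gamma$ to be a sufficiently large constant multiple of $\gamma_*$, and put $\widehat\Sigma=H\Sigma H$. Since $\widehat\Sigma\succeq HK_dH$ for each $d$,
$$
\operatorname{tr}\big[\widehat\Sigma(\widehat\Sigma+\gamma I)^{-1}\big]\le\sum_d\operatorname{tr}G_d\le Cn\omega^2<n/4 .
$$
If $\lambda_{\min}(\Sigma)\ge\gamma$, the left side would be at least $(n-1)/2\ge n/4$. Hence $\lambda_{\min}(\Sigma)<\gamma$. ∎

### C.4 Proof of Lemma 2

Put $A_0=N+SJS^T$, so that $A=A_0+E+E^T$. Since $N\preceq A_0$ and $\zeta\le1/4$,
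$$
\tfrac12A_0\preceq A\preceq\tfrac32A_0 .
$$
Also $N_d\phi_d=(R_d^{-1}-J)\phi_d=(1-\mu_d)\mathbf 1$, which gives $B=\Phi^TA_0\Phi$.

Let $e,e',e''$ be the errors of $u,u',u''$. The sweep does not increase the $A$-norm, so
$$
\|e\|_N,\ \|e'\|_N\le\sqrt2\,\|e\|_A .
$$
Because $\mu_d>0$, we can write $e'=w+\Phi a$ with every block of $w$ of mean zero. Then $w^TN\Phi=w^TA_0\Phi=0$ and $\|w\|_{A_0}=\|w\|_N$.

Every block of $M-N-E$ and of $L-E$ is either $J$ or zero. Multiplying the sweep equation $Me'=-L^Te$ by $w^T$ therefore gives
$$
\|w\|_N^2=w^TNe'=-w^TEe'-w^TE^Te\le2\sqrt2\,\zeta\,\|w\|_N\|e\|_A .
$$

The coarse correction yields
$$
e''=e'-\Phi B^{-1}\Phi^TAe'=w-\Phi B^{-1}\Phi^T(E+E^T)e' .
$$
The two terms on the right are $A_0$-orthogonal. The matrix $\Phi B^{-1}\Phi^TA_0$ is an $A_0$-orthogonal projection. So the second term has $A_0$-norm at most
$$
\|(E+E^T)e'\|_{A_0^{-1}}\le2\zeta\|e'\|_N\le2\sqrt2\,\zeta\|e\|_A .
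$$
Consequently $\|e''\|_A^2\le\frac32(8+8)\zeta^2\|e\|_A^2\le25\zeta^2\|e\|_A^2$. ∎

### C.5 Proof of Lemma 5

Let $\beta=1-\sigma^2/\gamma$, $\alpha=(\Sigma+\sigma^2I)^{-1}Y$ and $z^*=(\Sigma+\gamma I)\alpha$. By (3),
$$
u^*=A^{-1}Sz^*,\qquad z^*=Y+\beta(z^*-S^Tu^*),\qquad \|A^{-1}Sx\|_A\le\|x\|\ \text{ for all }x.
$$
Define
$$
y_t=z^{(t)}-z^*,\qquad e_t=u^{(t)}-A^{-1}Sz^{(t)},\qquad \tilde e_t=u^{(t+1)}-A^{-1}Sz^{(t)}.
$$
Lemma 2 gives $\|S^T\tilde e_t\|\le\|\tilde e_t\|_A\le\rho\|e_t\|_A$, where $\rho=2^{-p}$.

The matrix $\Omega=(\gamma-\sigma^2)(\Sigma+\gamma I)^{-1}$ satisfies $0\preceq\Omega\preceq(1-\delta)I$. Algorithm 2 gives
$$
y_{t+1}=\Omega y_t-\beta S^T\tilde e_t,\qquad e_{t+1}=\tilde e_t-A^{-1}S(y_{t+1}-y_t).
$$
It follows that
$$
\|y_{t+1}\|\le(1-\delta)\|y_t\|+\rho\|e_t\|_A,\qquad \|e_{t+1}\|_A\le\|y_t\|+2\rho\|e_t\|_A .
$$
Put $\Psi_t=\|y_t\|+(\delta/2)\|e_t\|_A$. Since $\rho(1+\delta)\le\delta/4\le(1-\delta/2)\delta/2$, we get $\Psi_{t+1}\le(1-\delta/2)\Psi_t$.

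Initially $\|y_0\|=(\gamma-\sigma^2)\|\alpha\|\le(\delta^{-1}-1)\|Y\|$ and $\|e_0\|_A\le\|Y\|$. Thus $\Psi_0\le\|Y\|/\delta$. Finally, $u^{(t)}-u^*=e_t+A^{-1}Sy_t$ has $A$-norm at most $2\Psi_t/\delta$. ∎

### C.6 Proofs of Theorem 7 and Corollary 8

Work on the intersection of the events in Theorems 4 and 6. Since $\sigma^2\ge\gamma_\circ$,
$$
\lambda_{\min}(\Sigma)+\sigma^2\ge c\max\{\sigma^2,\gamma_*,\gamma_\circ\}\ge c_2\gamma
$$
for a constant $c_2>0$. Lemma 5 applies with $\delta=c_2/(1+c_2)$ and $p=\lceil\log_2(8/\delta)\rceil$. This proves part 1 of Theorem 7. Part 2 follows from Lemma 2 and Theorem 4.

For the corollary, use $\|K_d\|\le Cn$ and $\gamma\ge n^{1-2s}$ to obtain
$$
\|S^Te\|\le\|e\|_A,\qquad \|e\|^2\le\frac{Cn}\gamma\|e\|_A^2\le Cn^{2s}\|e\|_A^2 .
$$
These give the cycle counts in parts 1 and 2. Sorting costs $O(Dn\log n)$. Computing $\Phi$ and running each cycle cost $O(Dn)$ time and memory.

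In part 3, for large $n$ we have $\gamma=\sigma^2$ and
$$
\omega^2=\sigma^{-1/s}Dn^{-1+1/(2s)}\le\sigma^{-1/s}n^{-\eta}.
$$
Each cycle then contracts the error by a factor at most $n^{-\eta/4}$, starting from $\|u^*\|_A\le\|Y\|$. Hence $O(1+(a+s)/\eta)$ cycles suffice. The remaining bounded range of $n$ is covered by part 2. ∎
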